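\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}

\title[Phylogenetic networks and linked sites]{Which phylogenetic networks are distinguished by a recombination-mutation model? A complete answer for generic arc lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
In the recombination-mutation model of Francis and Moulton, each reticulation of a phylogenetic network changes its parent along the alignment according to a Markov chain. They proved that certain tree-child networks are identifiable when such changes are sufficiently rare, and asked about other networks and about unequal recombination probabilities. We settle both questions for generic arc lengths. We allow networks of any level and any degrees, with Jukes--Cantor mutation and any positive amount of linkage at each reticulation. We assume that every arc lies on a path between two leaves in some displayed tree, and that no two such paths with the same ends have equal length. We prove that two such networks generate the same distribution of alignments if and only if they are related by four explicit moves. In particular, the number of reticulations and all inheritance and linkage parameters are identifiable among these networks. A binary network in which every tree vertex is a branch point of some displayed tree is determined, among the binary ones, up to the position of its root and the unzipping of arc lengths. This separates large families of networks that cannot be told apart from independent sites evolving on their displayed trees.
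\end{abstract}

\maketitle

\section{Introduction}

When lineages hybridize or recombine, different parts of the genome follow different trees, and the history of a set of taxa is described by a phylogenetic network that displays all of them. An attempt to infer such a network from sequences can only succeed to the extent that different networks generate different data. The \emph{identifiability} problem asks when they do.

Most work on this problem treats the sites of an alignment as independent, each choosing its own displayed tree. In this setting there are identifiability theorems for level-1 networks \cite{GL,Gross21,Brits} and for a class of level-2 networks \cite{Englander}. For gene tree data there are also results for classes of galled tree-child networks of any level \cite{AABR}. Some restriction on the network is unavoidable. Pardi and Scornavacca \cite{PS} showed that quite different networks can display the same trees with the same edge lengths, and proposed that one should aim only for a canonical form. That form forgets, for example, the order of reticulations that are stacked on top of one another (see also \cite{Sullivant}).

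Sites that are close together in a genome are not independent. Building on work of Thatte for pedigrees \cite{Thatte}, Francis and Moulton \cite{FM} introduced a model in which, from one site to the next, each reticulation changes its parent with probability $p$. All arcs in their model have the same mutation probability. They proved that, for small enough $p$, the model distinguishes binary tree-child networks that have a given number of reticulations, none adjacent to the root. They asked whether other classes of networks are identifiable, what happens if $p$ depends on the reticulation, and whether indistinguishability can be characterized combinatorially.

In this paper we answer these questions for arbitrary networks with generic arc lengths. Each arc has its own length, and each reticulation has its own inheritance probabilities and its own amount of linkage, which may be as weak as one likes provided that it is positive. The genericity condition is explicit: a network is \emph{tie-free} if different paths that join the same two leaves in its displayed trees have different lengths. It is an unrooted form of the condition of no equally long paths in \cite{PS}. Our only structural assumption is that every arc lies on such a path, which holds whenever the root is the lowest stable ancestor of the leaves.

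Our main result, Theorem~\ref{t:main}, states that \emph{two tie-free networks give the same distribution of alignments if and only if they are related by four kinds of move}. Three of these are familiar in some form: contracting an edge of length zero, sliding length across a subgraph (which includes the unzipping of \cite{PS}), and Whitney's twist \cite{Whitney}. The fourth, which we call a swivel, appears to be new. None of the moves changes the number of reticulations or their parameters. Often they do not change the topology either. If a binary network is tie-free and each of its tree vertices is a branch point of some displayed tree, then its semi-directed network is identifiable among all tie-free binary networks (Corollary~\ref{c:exposed}). This condition on the topology holds for the networks of \cite{FM} on three or more leaves, and it permits stacks of any height. So linkage recovers information that the displayed trees do not contain (Example~\ref{x:stack}).

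The assumption on ties cannot simply be dropped (Example~\ref{x:tie}). Ties are common when all arcs have the same length, or when lengths obey a molecular clock. In particular, our theorem does not contain that of \cite{FM}, although it does allow all recombination probabilities to be equal.

The paper is organized as follows. Section~\ref{s:prelim} gives the definitions. In Section~\ref{s:comb} we prove that networks whose paths have the same lengths and the same reticulation arcs are related by the four moves (Theorem~\ref{t:moves}). As in \cite{BS,FM}, the proof dismantles a network from the leaves upwards. A colouring of the leaves lets us continue when no cherry or reticulated cherry is available. Sections~\ref{s:tree} and~\ref{s:network} describe the model and show that, for tie-free networks, the alignments determine the hidden Markov chain (Theorem~\ref{t:hidden}). The main results are in Section~\ref{s:main}, and Section~\ref{s:disc} lists some open problems.

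\section{Preliminaries}\label{s:prelim}

\subsection{Phylogenetic networks}

Let $X$ be a finite set with $|X|\ge2$. A \emph{network} $N$ on $X$ is a finite directed acyclic graph, possibly with parallel arcs, with a single vertex of in-degree zero, the \emph{root}. Its vertices of out-degree zero, the \emph{leaves}, are the elements of $X$, and they have in-degree one. A \emph{reticulation} is a vertex $h$ of in-degree at least two, and the set $B_h$ of arcs entering it is its \emph{bundle}. Arcs in bundles are \emph{reticulation arcs} and the others are \emph{tree arcs}. An arc is \emph{pendant} if it ends in a leaf, and \emph{inner} otherwise. A \emph{cherry} is a pair of leaves with the same parent. A non-leaf vertex is \emph{lowest} if all of its children are leaves, and it \emph{carries} the leaf $a$ if $a$ is its only child.

The network is \emph{binary} if the root has out-degree two and every other non-leaf vertex is either a \emph{tree vertex} (in-degree one and out-degree two) or has in-degree two and out-degree one. Its \emph{semi-directed network} $N^-$ is then obtained by forgetting the directions of the tree arcs and suppressing the root.

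A \emph{switching} is an element $\sigma$ of $\Omega=\prod_hB_h$. The tree arcs and the arcs $\sigma_h$ form a spanning tree $T_\sigma$ of $N$. For distinct leaves $x,y$, we write $T_\sigma[x,y]$ for the undirected path between them in $T_\sigma$, and we call these paths \emph{routes}.

\emph{We assume that every arc of a network lies on a route.} This follows from the usual convention that the root is the only vertex on all directed paths from the root to the leaves. Indeed, Menger's theorem then gives directed paths $q_1,q_2$ from the root to two leaves that share only the root, and their union is a route. Any other arc lies on a directed path that starts on one of them, say $q_1$, has no interior vertex on them, and ends on one of them or at a third leaf. If it ends on $q_1$, substitute it for a segment of $q_1$. Otherwise, add to it the part of $q_1$ below its start and the part of $q_2$, if any, below its end.

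\subsection{Weights, ties and matching}

A \emph{weighted network} has a length $\ell_e>0$ for each arc $e$ and, for each reticulation $h$, a positive probability vector $\gamma_h$ on $B_h$ and a number $\lambda_h\in(0,1)$. These are the \emph{inheritance probabilities} and the \emph{linkage} of $h$. We write $\ell_x$ for the length of the pendant arc at $x$, and $d_\sigma(x,y)$ for the length of $T_\sigma[x,y]$. Primed symbols such as $\Omega'$, $T'_\sigma$, $\ell'$ and $d'_\sigma$ refer to a second network $N'$.

A weighted network is \emph{tie-free} if no two distinct routes with the same ends have the same length. For a given network, this excludes finitely many hyperplanes in the space of lengths, and it places no condition on the $\gamma_h$ or the $\lambda_h$.

Two weighted networks on $X$ \emph{match} if their reticulation arcs can be identified so that they have the same bundles, with the same $\gamma_h$ and $\lambda_h$, and so that for all $\sigma,x,y$ the routes $T_\sigma[x,y]$ and $T'_\sigma[x,y]$ have the same length and the same reticulation arcs. We then give corresponding reticulations the same name.

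\section{Matching networks and the four moves}\label{s:comb}

No assumption about ties is made in this section.

\subsection{The moves}

It is convenient to let the moves act on undirected graphs. A \emph{switching graph} is an undirected multigraph with a set $X$ of pairwise non-adjacent vertices of degree one, called leaves, a real length on each edge, and a family of disjoint bundles of inner edges, with parameters $\gamma_h,\lambda_h$. We require $T_\sigma$ to be a spanning tree for every switching $\sigma$. Lengths may be zero or negative, and the edges of a bundle need not share a vertex. Forgetting directions turns a weighted network into a switching graph, so moving the root needs no separate treatment.

For the purposes of induction we also \emph{colour} the leaves, using at least two colours. From now on, \emph{$T_\sigma[x,y]$ counts as a route only if the colours $c(x)$ and $c(y)$ differ}, and the definition of matching refers only to these pairs. In an ordinary weighted network all leaves have different colours.

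A \emph{unit} is a non-empty set $W$ of non-leaf vertices that induces a connected subgraph of every $T_\sigma$. Examples are a single non-leaf vertex and the set of all non-leaf vertices. Let $\partial W$ be the set of edges with exactly one end in $W$. A route that meets $W$ contains exactly two edges of $\partial W$. The moves are as follows.

\begin{description}
\item[Contraction] Contract an inner tree edge of length zero, or perform the reverse operation.

\item[Slide] Let $W$ be a unit and $\partial W=E_1\sqcup E_2$, where every route meeting $W$ has one edge in $E_1$ and one in $E_2$. Add a real number $t$ to the lengths in $E_1$, and subtract it from those in $E_2$.

\item[Twist] Let $U$ be a set of inner edges that shares exactly two vertices $u,v$ with the remaining edges. Interchange $u$ and $v$ as ends of the edges in $U$.

\item[Swivel] Let $W$ be a unit with $\partial W=\{e_1,e_2,e_3,e_4\}$, and let $w_i$ be the end of $e_i$ in $W$. Suppose that no route contains both $e_1$ and $e_3$, or both $e_2$ and $e_4$. Suppose also that $w_1,w_2$ are joined by a path of tree edges of length $s$, and $w_3,w_4$ by one of length $s'$ (either path may be a single vertex). Reattach $e_1,e_2,e_3,e_4$ at $w_4,w_3,w_2,w_1$ respectively. Then add $(s-s')/2$ to the lengths of $e_1,e_2$, and subtract it from those of $e_3,e_4$.
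\end{description}

Switching graphs are \emph{equivalent} if they are related by a sequence of moves. \emph{Unzipping} is the slide in which $W=\{h\}$ for a reticulation $h$ and $E_1=B_h$.

\begin{exa}
Consider the binary network on $\{x,y,z\}$ with root $\rho$ and arcs
\[
\rho s_1,\ \rho s_2,\ s_1g,\ s_2g,\ gt,\ ru,\ uz,\ uv,\ vy,\ vk_2,\ k_2k_1,\ k_1x,
\]
together with $e_1=s_1k_1$, $e_2=s_2r$, $e_3=tk_2$ and $e_4=tr$. A swivel at $W=\{\rho,s_1,s_2,g,t\}$ replaces these last four arcs by $tk_1$, $tr$, $s_2k_2$ and $s_1r$. If $e_3$ and $e_4$ are long enough, the result is again a weighted network. The two semi-directed networks differ, since the parent of $x$ is adjacent to a triangle only in the first.
\end{exa}

\begin{lem}\label{l:sound}
Each move turns a switching graph into a switching graph that matches it, and can be undone by a move.
\end{lem}

\begin{proof}
This is clear for contractions and slides. A twist does not change which sets of edges are cycles, and so it preserves spanning trees. A route either has no edge in $U$ or crosses $U$ once between $u$ and $v$, so the same edges form a route after the twist.

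A swivel changes neither the tree that $T_\sigma$ induces on $W$ nor the tree obtained by shrinking $W$ to a point. Hence $T_\sigma$ remains a spanning tree. A route through $e_1,e_4$ or through $e_2,e_3$ uses the same path inside $W$ as before, in the opposite direction, and the two adjustments of length cancel. A route through $e_1,e_2$ or through $e_3,e_4$ exchanges one path of tree edges for the other, and the adjustments compensate for this. Finally, twists and swivels are undone by repeating them.
\end{proof}

We shall build larger graphs from a switching graph $G$ by two kinds of \emph{extension}.
\begin{enumerate}
\item[(E1)] Identify a leaf $m$ with the root of a given weighted rooted acyclic graph, whose leaves become new leaves. Here we require that either all new leaves have the colour of $m$, or no other leaf of $G$ has that colour.
\item[(E2)] Merge several leaves of the same colour into one vertex, make their pendant edges a bundle, and attach a new leaf of that colour to this vertex.
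\end{enumerate}

\begin{lem}\label{l:lift}
Applying the same extension to two equivalent switching graphs gives equivalent switching graphs.
\end{lem}

\begin{proof}
If a route of the extended graph has an edge in $G$, then its edges in $G$ form a route of $G$. Also, the extension changes nothing at the non-leaf vertices of $G$. So every move that is allowed in $G$ is allowed in the extended graph, and commutes with the extension.
\end{proof}

\subsection{Coloured networks}

A \emph{coloured network} is defined like a weighted network with coloured leaves, with three relaxations. Pendant arcs may have any real length, although inner arcs still have positive length. There may be unlabelled vertices of out-degree zero, which do not count as leaves. And in place of requiring every arc to lie on a route, we only require every bundle to have an arc on a route.

An inner tree arc $e$ is \emph{redundant} if it has an end $v$ such that every route through $v$ contains $e$. This is the case, for example, if in every $T_\sigma$ the leaves on the $v$-side of $e$ all have the same colour. A coloured network is \emph{reduced} if it has no redundant arc.

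\begin{lem}\label{l:reduce}
Every coloured network can be turned into an equivalent reduced one by slides at single vertices and contractions of redundant arcs. In a reduced network every vertex has a directed path to a leaf, and a vertex that carries a leaf is a reticulation.
\end{lem}

\begin{proof}
Given $e$ and $v$ as above, slide at $\{v\}$ to make $\ell_e=0$, which lengthens the other arcs at $v$, and contract $e$. The result is a coloured network with fewer arcs. This proves the first statement.

An unlabelled vertex of out-degree zero lies on no route. So it is not a reticulation, and the arc entering it is redundant. A vertex that carries a leaf is not the root, and if it has in-degree one then the arc entering it is redundant.
\end{proof}

We call any reduced network obtained from $N$ in this way a \emph{reduction} of $N$.

Let $a,a',b,b'$ be distinct leaves. Order the vertices of $T_\sigma[a,a']$ from $a$ to $a'$. The \emph{projection} of another leaf onto this path is the vertex at which it is attached to the path in $T_\sigma$. Put
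\[
\delta_\sigma(a,a',b,b')=d_\sigma(a,b')+d_\sigma(a',b)-d_\sigma(a,a')-d_\sigma(b,b').
\]
If $T_\sigma[a,a']$ and $T_\sigma[b,b']$ are vertex-disjoint, this is twice the distance between them. If the projection of $b$ comes strictly after that of $b'$, it is minus twice the distance between the projections. Otherwise it is zero. Since inner arcs have positive length, the sign of $\delta_\sigma$ tells us which case holds.

\begin{lem}\label{l:basic}
Suppose that the coloured networks $N$ and $N'$ match, and let $\sigma\in\Omega$.
\begin{enumerate}
\item[(i)] For all leaves $x,y$, the paths $T_\sigma[x,y]$ and $T'_\sigma[x,y]$ have the same reticulation arcs. Thus each arc $\sigma_h$ separates the leaves in the same way in $T_\sigma$ and $T'_\sigma$.
\item[(ii)] Two routes in $T_\sigma$ with four distinct ends are vertex-disjoint if and only if the corresponding routes in $T'_\sigma$ are.
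\end{enumerate}
\end{lem}

\begin{proof}
(i) If $c(x)=c(y)$, take a leaf $z$ of another colour. The path from $x$ to $y$ is the symmetric difference of the routes from $x$ and from $y$ to $z$.

(ii) Let the ends be $a,a'$ and $b,b'$. After exchanging $b$ and $b'$ if necessary, we have $c(a)\ne c(b')$ and $c(a')\ne c(b)$. Then $\delta_\sigma(a,a',b,b')$ is the same in both networks.
\end{proof}

The next two lemmas describe how the bottom of one network appears in the other.

\begin{lem}\label{l:cherry}
Suppose that $N$ and $N'$ match, that $N'$ is reduced, and that $\{a,a'\}$ is a cherry of $N$. If some leaf $z$ has a colour different from $c(a)$ and $c(a')$, then $\{a,a'\}$ is a cherry of $N'$.
\end{lem}

\begin{proof}
By Lemma~\ref{l:basic}(i), $a$ and $a'$ are joined in $N'$ by a path $S$ of tree arcs, which lies in every $T'_\sigma$. If $c(b)\notin\{c(a),c(a')\}$, then
\[
d'_\sigma(a,b)-d'_\sigma(a',b)=\ell_a-\ell_{a'}.
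\]
So all such leaves $b$, including $z$, project to the same vertex $w$ of $S$, for all $\sigma$.

Suppose that $c(a)\neq c(a')$, and let $b\ne a$ have colour $c(a)$. The number $\delta_\sigma(a,a',b,z)$ is the same in both networks, and it is non-negative in $N$. Hence $b$ does not project after $w$ in $T'_\sigma$. Likewise, no leaf of colour $c(a')$ projects before $w$.

Whether or not $c(a)=c(a')$, it follows that all leaves projecting before $w$ have colour $c(a)$, and all those projecting after $w$ have colour $c(a')$. Any inner arc of $S$ would therefore be redundant, so $S$ has none.
\end{proof}

An arc is \emph{below} a vertex $h$ if its tail is $h$ or a descendant of $h$.

\begin{lem}\label{l:carry}
Suppose that $N$ and $N'$ match, that $N'$ is reduced, and that the reticulation $h$ carries $a$ in $N$. Then one of the following holds in $N'$.
\begin{enumerate}
\item[(a)] The reticulation $h$ carries $a$.
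\item[(b)] Some set of inner arcs containing $B_h$ can be twisted to give a coloured network in which $h$ carries $a$.
\item[(c)] A reticulation $g\ne h$ carries $a$, and the set of inner arcs below $h$ contains $B_g$ and shares only $h$ and $g$ with the remaining arcs.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{l:basic}(i), the set $Y_\sigma$ of leaves descending from $h$ in $T'_\sigma$ is $\{a\}$ or $X\setminus\{a\}$. If $\sigma$ and $\tau$ differ at one reticulation, then $T'_\tau$ arises from $T'_\sigma$ by moving one subtree, so one of $Y_\sigma,Y_\tau$ contains the other. Hence $Y_\sigma$ is a set $Y$ that does not depend on $\sigma$.

Every directed path lies in some $T'_\sigma$. So $Y$ is the set of leaves descending from $h$ in $N'$, and every directed path from the root to $Y$ passes through $h$. As every vertex has a directed path to a leaf, it follows that every arc entering a proper descendant of $h$ is below $h$.

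Let $w$ be the parent of $a$ in $N'$. If $Y=\{a\}$, then $w$ carries $a$, so it is a reticulation, and (a) or (c) holds. If $Y=X\setminus\{a\}$, then the set of inner arcs that are not below $h$ shares exactly $h$ and $w$ with the remaining arcs. Twisting it moves the pendant arc of $a$ to $h$, and moves the arcs leaving $h$ to $w$. This gives (b).
\end{proof}

\subsection{The classification}

We can now prove the central combinatorial result.

\begin{thm}\label{t:moves}
Two coloured networks match if and only if they are equivalent.
\end{thm}

\begin{proof}
Equivalent networks match by Lemma~\ref{l:sound}. Suppose that the converse fails. Call a matching, inequivalent pair $N,N'$ \emph{minimal} if it has as few bundles as possible and, subject to this, as few leaves as possible. Replacing either member by an equivalent coloured network gives another minimal pair.

\medskip\noindent
\emph{Claim 1. In a minimal pair, no reticulation carries the same leaf in both networks.}

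Suppose that $h$ carries $a$ in both. Unzip at $h$ in each, so that $\ell_a=\ell'_a=0$. Then delete $a$ and split $h$ into $|B_h|$ leaves of colour $c(a)$, one for each arc of $B_h$. We call this \emph{peeling} $h$. The routes of the new networks are the old routes with the pendant arc of $a$ removed. So we have matching coloured networks with fewer bundles, and these are equivalent. By Lemma~\ref{l:lift} and (E2), so are $N$ and $N'$, a contradiction.

\medskip\noindent
\emph{Claim 2. A minimal pair has no common cherry.}

Suppose that $\{a,a'\}$ is one. If $X=\{a,a'\}$, there are no bundles, and both networks reduce to paths with two edges and the same total length. These differ by a slide. So let $|X|\geq3$.

If $c(a)=c(a')$, comparing routes to a leaf of another colour gives $\ell_{a'}-\ell_a=\ell'_{a'}-\ell'_a$. In both networks, delete $a'$ and rename $a$ as $m$. Up to a slide and a contraction, $N$ and $N'$ are recovered by attaching to $m$ two pendant edges of lengths $0$ and $\ell_{a'}-\ell_a$.

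If $c(a)\ne c(a')$, we may assume that $\ell_a=\ell'_a$. Indeed, if there is a leaf $z$ of a third colour, then $2\ell_a=d_\sigma(a,a')+d_\sigma(a,z)-d_\sigma(a',z)$, and likewise in $N'$. If there are only two colours, we can arrange it by a slide at the unit of all non-leaf vertices. Comparing the routes from $a$ to $a'$ then gives $\ell_{a'}=\ell'_{a'}$. In both networks, replace $a$ and $a'$ by a leaf $m$ of a new colour, attached to their parent by an arc of length zero. Up to a contraction, $N$ and $N'$ are recovered by attaching to $m$ two pendant edges of lengths $\ell_a$ and $\ell_{a'}$.

We call either operation \emph{merging} the cherry. In both cases, every route ending in $m$ extends to a route ending in $a$ or $a'$. So the new coloured networks match, and they are equivalent since they have fewer leaves. Lemma~\ref{l:lift} and (E1) give a contradiction.

\medskip
From now on let $N,N'$ be a minimal pair of reduced networks.

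\medskip\noindent
\emph{Claim 3. No vertex of $N$ or $N'$ carries a leaf.}

By symmetry, suppose that $h$ carries $a$ in $N$. Then $h$ is a reticulation. Claim~1 excludes cases (a) and (b) of Lemma~\ref{l:carry}, so (c) holds, and a reticulation $g\ne h$ carries $a$ in $N'$. Exchanging the roles of the networks, we see that (c) also holds for $g$ in $N$. Let $A$ be the subgraph of $N$ formed by the inner arcs below $g$. It is attached to the rest of $N$ only at its top $g$ and its bottom $h$. Let $B$ be the corresponding subgraph of $N'$, with top $h$ and bottom $g$.

Choose one arc from each bundle contained in $A$; one of these bundles is $B_h$, and $B_g$ is not among them. The choices determine a path from $g$ to $a$ in $N$, of length $t$, say. Form $M$ from $N$ by replacing everything below $g$ with a pendant arc of length zero, ending in a leaf $m$ of colour $c(a)$. Form $M'$ from $N'$ by deleting the unchosen arcs of the same bundles, renaming $a$ as $m$, and shortening its pendant arc by $t$. By considering the switchings that extend our choices, we see that $M$ and $M'$ match. Each remaining bundle has an arc on a route of $M$, and hence of $M'$. So these are coloured networks with fewer bundles, and they are equivalent.

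Now extend both at $m$ by a copy of $A$ together with the pendant arc of $a$ in $N$. By Lemma~\ref{l:lift}, $N$ is equivalent to the resulting extension of $M'$. In that graph, make the length of $gm$ zero by a slide at the vertex set of $A$, and contract $gm$. What remains of $B$ is now followed in series by $A$, and then by the pendant arc of $a$. Twisting the union of these two subgraphs, and then each of them separately, exchanges their order. We obtain a coloured network, equivalent to $N$, in which $g$ carries $a$. As $g$ carries $a$ in $N'$, this contradicts Claim~1.

\medskip
By Claim~3, every lowest vertex of either network has at least two children. By Claim~2 and Lemma~\ref{l:cherry}, there are just two colours, say 1 and 2, and every lowest vertex has exactly one child of each colour. Let $a,a'$ be the children of a lowest vertex of $N$, and $b,b'$ those of a lowest vertex of $N'$, where $c(a)=c(b)=1$.

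In $N'$, the leaves $a,a'$ are joined by a path $S$ of tree arcs, which has an inner arc by Claim~2. Both colours occur in $X\setminus\{a,a'\}$, as otherwise this arc would be redundant. In $T_\sigma$, the routes between leaves of $X\setminus\{a,a'\}$ avoid the parent of $a$ and $a'$. By Lemma~\ref{l:basic}(ii), the corresponding routes in $T'_\sigma$ avoid $S$. Hence all leaves of $X\setminus\{a,a'\}$ have the same projection $w_\sigma$ onto $S$. This vertex varies with $\sigma$, since otherwise the inner arcs of $S$ would again be redundant.

The pairs $\{a,a'\}$ and $\{b,b'\}$ are disjoint. For they are not equal, and if they shared a leaf, then $w_\sigma$ would always be the parent of that leaf in $N'$. By symmetry, $b$ and $b'$ are joined in $N$ by a path of tree arcs, onto which all other leaves have a common projection $z_\sigma$ in $T_\sigma$. Computing $d_\sigma(a,b')-d_\sigma(a',b)$ in each network gives
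\[
d'(a,w_\sigma)-d'(a',w_\sigma)+\ell'_{b'}-\ell'_b
=\ell_a-\ell_{a'}+d(z_\sigma,b')-d(z_\sigma,b),
\]
where $d'$ and $d$ are measured along the two fixed paths. The left side is an injective function of $w_\sigma$, and the right side is a function of $z_\sigma$.

Choose $\sigma$ and $\tau$ that differ at a single reticulation $g$ and satisfy $w_\sigma\ne w_\tau$. Then $z_\sigma\ne z_\tau$ as well. In $T'_\sigma$, the arc $\sigma_g$ must lie between $S$ and every leaf other than $a,a'$, so it separates $\{a,a'\}$ from all other leaves. In the same way, in $T_\sigma$ it separates $\{b,b'\}$ from all other leaves. Lemma~\ref{l:basic}(i) now gives $X=\{a,a',b,b'\}$.

We may therefore swivel $N'$, taking $W$ to be the set of all non-leaf vertices and $e_1,e_2,e_3,e_4$ to be the pendant arcs of $a,a',b,b'$. The result is a coloured network in which $\{a,a'\}$ is a cherry. This contradicts Claim~2 and completes the proof.
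\end{proof}

\subsection{Rigid networks}

We next give conditions under which the topology is unique. A reduced coloured network is \emph{rigid} if
\begin{enumerate}
\item[(R1)] there are three directed paths from the root, sharing only the root, to leaves of three different colours; and
\item[(R2)] every set of inner arcs that contains a bundle shares at least three vertices with the remaining arcs.
\end{enumerate}

\begin{thm}\label{t:rigid}
Suppose that $N$ and $N'$ are matching reduced coloured networks in which every arc lies on a route. If $N$ is rigid, then their undirected graphs are isomorphic, by a map that fixes every leaf and every reticulation arc.
\end{thm}

\begin{proof}
We use induction on the number of bundles, and then on the number of leaves. By (R1) and Lemma~\ref{l:cherry}, every cherry of $N$ is a cherry of $N'$. If $N$ is a star, then so is $N'$. Otherwise take a lowest vertex $v$ of $N$, which is not the root.

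Suppose first that $v=h$ carries a leaf $a$, and apply Lemma~\ref{l:carry}. In case (c), the same lemma with the roles exchanged shows that $N$ violates (R2). In case (a), peel $h$ in both networks. This preserves all of the hypotheses, and the isomorphism given by induction extends to $N$ and $N'$. In case (b), twist $N'$ and take a reduction. The result is in case (a), so it is isomorphic to $N$. But it violates (R2), because contractions do not increase the number of vertices that the twisted set shares with the other arcs. So this case does not occur.

Suppose now that $v$ has two children $a,a'$. Merge this cherry in both networks. They still match, every arc still lies on a route, and (R1) and (R2) persist. If $c(a)=c(a')$, both networks remain reduced and we finish by induction.

If $c(a)\ne c(a')$, the only route that is lost is the one from $a$ to $a'$. So an arc $e$ of either network can become redundant only because it is incident with the parent of $m$ and lies on all routes through this parent. As $m$ is joined by a route to every other leaf, all other leaves then lie beyond $e$ in every switching. Thus every route through the parent consists there of $e$ and the pendant arc of $m$, and the parent has degree two. If this happens, contract $e$ as in Lemma~\ref{l:reduce}. The network is then reduced, and the other hypotheses are unaffected. By induction, the resulting graphs are isomorphic.

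The isomorphism extends to $N$ and $N'$ if an arc was contracted in both networks or in neither. Suppose that $e$ was contracted in just one, and let $u$ be its end away from the cherry. That network was reduced, so it had a route through $u$ avoiding $e$, and this route is disjoint from the route from $a$ to $a'$. By the isomorphism, the corresponding route in the other network passes through the parent of $a$ and $a'$. This contradicts Lemma~\ref{l:basic}(ii).
\end{proof}

A \emph{tripod} at a vertex $v$ consists of three paths in a single $T_\sigma$ that lead from $v$ to leaves and share only $v$. We call a binary network with at least three leaves \emph{exposed} if there is a tripod at each of its tree vertices. In other words, each tree vertex is a branch point of at least one unrooted displayed tree.

For example, let $N$ be a binary tree-child network on at least three leaves with no reticulation adjacent to the root, as in \cite{FM}. Here \emph{tree-child} means that every vertex is joined to a leaf by a directed path of tree arcs. The root has such a path through each of its children. One of them avoids a given tree vertex $v$, and so ends in a leaf that does not descend from $v$. Any $T_\sigma$ containing both arcs out of $v$ then contains a tripod at $v$. Thus $N$ is exposed.

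\begin{thm}\label{t:exposed}
Let $N$ be an exposed weighted network.
\begin{enumerate}
\item[(i)] If a binary weighted network $N'$ matches $N$, then $N^-$ and $N'^-$ are isomorphic, by a map that fixes every leaf and every reticulation arc.
\item[(ii)] Two assignments of real lengths to the edges of $N^-$ that give every route the same length differ by unzipping.
\end{enumerate}
\end{thm}

\begin{proof}
In a binary network on at least three leaves, take a non-leaf vertex other than the root that is as high as possible. All arcs entering it leave the root. It is a tree vertex, since two parallel arcs from the root would lie on no route. The arc entering it is redundant, and contracting this arc has the effect of suppressing the root. We do this in both $N$ and $N'$.

(i) In $N$, also contract every inner tree arc leaving a reticulation; these arcs are redundant. Call the result $\bar N$, and call the images of the tree vertices \emph{forks}. Every other non-leaf vertex of $\bar N$ is a reticulation with a single outgoing arc. At each fork there is a tripod that uses all outgoing arcs. The inner tree arcs of $\bar N$ join forks, so the tripods show that $\bar N$ is reduced. The root is a fork, so (R1) holds.

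Suppose that a set $U$ of inner arcs contains a bundle and shares at most two vertices with the other arcs. Each leg of a tripod that begins in $U$ contains a shared vertex other than the centre. Hence a fork incident with $U$ is shared, and has at most one outgoing arc in $U$. Take a highest reticulation $h$ with $B_h\subseteq U$. Its two parents are distinct. Each is shared, either because it is a fork or by the choice of $h$. A directed path from $h$ to a leaf contains a third shared vertex, a contradiction. So $\bar N$ is rigid.

By Theorem~\ref{t:rigid}, $\bar N$ is isomorphic to a reduction of $N'$, which is obtained from $N'^-$ by contracting tree edges. The two arcs of a bundle have only one common vertex, so the isomorphism respects their directions. All non-leaf vertices of $N^-$ and $N'^-$ have degree three. So a vertex of degree three in $\bar N$ comes from a single vertex of each. A vertex of degree four is a reticulation $h$ and comes from two adjacent vertices of each, one incident with $B_h$ and the other with the remaining two edges. Hence the isomorphism lifts to $N^-$ and $N'^-$.

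(ii) The difference $\epsilon$ of the two assignments sums to zero along every route. By unzipping at the reticulations from the bottom upwards, we may assume that $\epsilon$ vanishes on every arc leaving a reticulation. Suppose that $\epsilon_e\ne0$, and choose $e$ with its tail $v$ as low as possible. There is a tripod at $v$. Any two of its legs form a route, so $\epsilon$ sums to zero on each leg. But the leg that begins with $e$ is a directed path, and $\epsilon$ vanishes on all of its other arcs. This is a contradiction.
\end{proof}

\section{The tree model}\label{s:tree}

Let $\Sigma$ be an alphabet with $\kappa\ge2$ letters. A \emph{character} is a map $\chi:X\to\Sigma$, and an \emph{alignment} of length $L$ is a sequence of $L$ characters. On the tree $T_\sigma$, the root receives a uniformly random letter. Independently along each arc $e$, the letter changes to each of the other letters with probability $\mu_e=(1-\exp(-\ell_e))/\kappa$. This is the Jukes--Cantor model, and $\mu_e$ ranges over $(0,1/\kappa)$. The model of \cite{Thatte,FM} is the case in which all $\mu_e$ are equal. Let $q_\sigma(\chi)$ be the probability of the character $\chi$.

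\begin{lem}\label{l:tree}
Let $\sigma$ and $\tau$ be switchings of weighted networks $N$ and $N'$ on $X$, which may coincide. Then $q_\sigma=q'_\tau$ if and only if $d_\sigma=d'_\tau$.
\end{lem}

\begin{proof}
The leaves $x$ and $y$ receive the same letter with probability $\frac1\kappa+(1-\frac1\kappa)\exp(-d_\sigma(x,y))$, so $q_\sigma$ determines $d_\sigma$. Conversely, the model is reversible, so $q_\sigma$ depends only on the unrooted tree spanned by $X$, with vertices of degree two suppressed and lengths added. A phylogenetic tree with positive edge lengths is determined by the distances between its leaves \cite[Chapter~7]{SS}.
\end{proof}

\section{Evolution along a network}\label{s:network}

\subsection{The recombination-mutation model}

Let $N$ be a weighted network. At the first site, each reticulation $h$ draws an arc from $\gamma_h$. At each later site it keeps its arc with probability $\lambda_h$, and otherwise draws again from $\gamma_h$. Different reticulations act independently. Given the resulting switchings, the characters evolve independently on the corresponding trees. We write $D_L(N)$ for the distribution of the alignment of length $L$. The recombination process of \cite{FM} with $p<\frac12$ is the case $\gamma_h=(\frac12,\frac12)$ and $\lambda_h=1-2p$.

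The switchings form a reversible Markov chain on $\Omega$ with stationary distribution $\pi(\sigma)=\prod_h\gamma_h(\sigma_h)$. Its transition matrix $P$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_\sigma\pi(\sigma)f(\sigma)g(\sigma)$ on $\R^\Omega$. The eigenvalues of $P$ are products of the $\lambda_h$, and so they are positive. Thus $P^t$ is defined for all real $t$, and
\begin{equation}\label{e:Pt}
P^t(\sigma,\tau)=\prod_hP_h^t(\sigma_h,\tau_h),\qquad
P_h^t(e,f)=\lambda_h^t\,\one_{e=f}+(1-\lambda_h^t)\gamma_h(f).
\end{equation}
Let $Q_\chi$ be the diagonal matrix with entries $q_\sigma(\chi)$. The alignment $(\chi_1,\dots,\chi_L)$ has probability
\begin{equation}\label{e:prob}
\langle\one,\,Q_{\chi_1}P\,Q_{\chi_2}P\cdots Q_{\chi_L}P\,\one\rangle.
\end{equation}

\subsection{Recovering the switchings}

Hidden Markov models with an ergodic, invertible transition matrix are identifiable when their states have distinct emission distributions \cite{AHL}. That result does not apply here, since in a general network many switchings give the same tree. At best we observe a function of a random walk on $\Omega$, and such observations do not in general determine the function, even on a hypercube \cite{GG}. What saves us is that, in the absence of ties, the level sets of our function are subcubes.

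For a metric $d$ on $X$, let $E_d$ be the diagonal matrix with entry $1$ if $d_\sigma=d$ and $0$ otherwise. Given $N$ and $N'$, let $\A$ be the real algebra of pairs of matrices generated by the identity and the pairs $(Q_\chi P,Q'_\chi P')$. The first step below is a standard dimension argument for functions of Markov chains (cf.\ \cite{BK}).

\begin{lem}\label{l:algebra}
Suppose that $D_L(N)=D_L(N')$ for $L=|\Omega|+|\Omega'|$. Then $\A$ contains $(P^t,P'^t)$ for all $t$ and $(E_d,E'_d)$ for all $d$. Moreover, the rule
\[
\Phi(A\one)=A'\one\qquad\text{for }(A,A')\in\A
\]
defines a linear isometry $\Phi$ from a subspace $V$ of $\R^\Omega$ into $\R^{\Omega'}$, and $\Phi A=A'\Phi$ on $V$ for all $(A,A')\in\A$.
\end{lem}

\begin{proof}
Let $V_j$ be the span of the vectors $(A\one,A'\one)$, where $(A,A')$ is a product of at most $j$ generators. These spaces increase with $j$, and once two consecutive ones agree, so do all later ones. Their dimension is at most $L$, so $V_L$ contains them all. The distributions of shorter alignments are marginals of $D_L$. Hence, by \eqref{e:prob},
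\begin{equation}\label{e:equal}
\langle\one,A\one\rangle=\langle\one,A'\one\rangle\qquad\text{for all }(A,A')\in\A.
\end{equation}

Summing the generators over $\chi$ gives $(P,P')\in\A$. Applying a polynomial that agrees with $x^t$ on the eigenvalues of both $P$ and $P'$ gives $(P^t,P'^t)\in\A$. Taking $t=-1$, we get $(Q_\chi,Q'_\chi)\in\A$. Polynomial interpolation in these diagonal pairs, together with Lemma~\ref{l:tree}, gives $(E_d,E'_d)\in\A$.

Thus $\A$ is generated by self-adjoint pairs, and is closed under adjoints. Applying \eqref{e:equal} to $(A^*A,A'^*A')$ gives $\|A\one\|=\|A'\one\|$. So $\Phi$ is well defined and isometric. The last assertion follows from its definition.
\end{proof}

\begin{thm}\label{t:hidden}
Suppose that $N$ is tie-free, that $N'$ is any weighted network on $X$, and that $D_L(N)=D_L(N')$ for $L=|\Omega|+|\Omega'|$. Then $|\Omega'|\ge|\Omega|$. If equality holds, the reticulation arcs can be identified so that the networks have the same bundles, the same $\gamma_h$ and $\lambda_h$, and $d_\sigma=d'_\sigma$ for all $\sigma$.
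\end{thm}

\begin{proof}
Let $K=\{f\in V:\Phi f\ge0\}$. This is a closed cone containing $\one$. By Lemma~\ref{l:algebra}, it is preserved by each $E_d$, and by $P^t$ for $t\ge0$. We shall show that it contains the indicator function of every switching.

A \emph{box} is a subset of $\Omega$ obtained by fixing some coordinates and leaving the others free. The \emph{cell} of $\sigma$ is $C(\sigma)=\{\tau:d_\tau=d_\sigma\}$. Since $N$ is tie-free, $\tau\in C(\sigma)$ if and only if $T_\tau$ contains all routes of $T_\sigma$. So $C(\sigma)$ is a box, and it fixes $h$ precisely when $\sigma_h$ lies on one of these routes. In particular, every coordinate is fixed by some cell.

For boxes $F$ and $G$, let $F\circ G$ be the box that agrees with $F$ on the coordinates fixed by $F$, and with $G$ on the others. This associative product is the one familiar for faces of hyperplane arrangements \cite{BHR}. Let $C$ be the cell on which $d_\sigma=d$, and let $G=\prod_hG_h$ be a box. By \eqref{e:Pt}, for $t>0$ we have
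\[
(E_dP^t\one_G)(\sigma)=\alpha(t)\,\one_C(\sigma)\prod_{h\text{ free in }C}P_h^t(\sigma_h,G_h),
\]
where $\alpha(t)>0$ collects the factors from the coordinates fixed by $C$. After division by $\alpha(t)$, this converges to $\one_{C\circ G}$ as $t\to0$. It follows by induction that $K$ contains $\one_F$ for every product $F$ of cells.

Given $\sigma$, choose a product $F$ of cells that contains $\sigma$ and whose set $J$ of free coordinates is as small as possible. If $\tau$ agrees with $\sigma$ on $J$, then $F\circ C(\tau)$ also contains $\sigma$, and so $C(\tau)$ leaves all of $J$ free. Every switching differs from some such $\tau$ only on $J$, and hence lies in $C(\tau)$. Thus no cell fixes a coordinate in $J$. So $J$ is empty, and $\one_{\{\sigma\}}\in K$.

It follows that $V=\R^\Omega$. The functions $\Phi\one_{\{\sigma\}}$ are non-negative, non-zero and pairwise orthogonal, and their sum is $\one$. They are therefore the indicator functions of the parts of a partition of $\Omega'$. In other words, $\Phi f=f\circ\psi$ for a surjection $\psi:\Omega'\to\Omega$, and so $|\Omega'|\ge|\Omega|$. Also $\Phi E_d\one=E'_d\one$, which gives $d'_\tau=d_{\psi(\tau)}$.

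Now suppose that $|\Omega'|=|\Omega|$. Then $\psi$ is a bijection that carries $\pi'$ to $\pi$, and $P'^t$ to $P^t$ for all $t$. For $\sigma\ne\tau$, the derivative of $P^t(\sigma,\tau)$ at $t=0$ is $-\gamma_h(\tau_h)\log\lambda_h>0$ if $\sigma$ and $\tau$ differ only at $h$, and it is zero if they differ in more than one place. Hence $\psi$ is an isomorphism between the Cartesian products of the complete graphs on the bundles. Every isomorphism between two Cartesian products of non-trivial complete graphs is given by a bijection of the factors together with bijections between corresponding factors \cite[Chapter~6]{HIK}. This identifies the bundles and their arcs. Then $\pi$ determines the $\gamma_h$, and the derivatives determine the $\lambda_h$.
\end{proof}

\section{Main results}\label{s:main}

We now combine the combinatorial and probabilistic results.

\begin{thm}\label{t:main}
Suppose that $N$ and $N'$ are tie-free weighted networks on $X$. The following are equivalent.
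\begin{enumerate}
\item[(i)] $D_L(N)=D_L(N')$ for all $L$.
\item[(ii)] $D_L(N)=D_L(N')$ for $L=|\Omega|+|\Omega'|$.
\item[(iii)] $N$ and $N'$ match.
\item[(iv)] The switching graphs of $N$ and $N'$ are related by a sequence of contractions, slides, twists and swivels.
\end{enumerate}
\end{thm}

\begin{proof}
Statements (iii) and (iv) are equivalent by Theorem~\ref{t:moves}. By Lemma~\ref{l:tree} and \eqref{e:prob}, (iii) implies (i), and clearly (i) implies (ii).

Assume (ii). Applying Theorem~\ref{t:hidden} in both directions gives $|\Omega|=|\Omega'|$. So we may identify the bundles and their parameters, with $d_\sigma=d'_\sigma$ for all $\sigma$. In a tie-free network, $\sigma_h$ lies on $T_\sigma[x,y]$ if and only if changing $\sigma$ at $h$ alone changes $d_\sigma(x,y)$. Hence corresponding routes have the same reticulation arcs, and (iii) holds.
\end{proof}

Together with Theorem~\ref{t:rigid}, this has the following immediate consequence.

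\begin{cor}\label{c:rigid}
Suppose that $N$ and $N'$ are tie-free and $D_L(N)=D_L(N')$ for all $L$. Then they have the same number of reticulations, with the same in-degrees, inheritance probabilities and linkages. If $N$ has a rigid reduction, then every reduction of $N'$ has the same undirected graph as this reduction, with the same leaves and bundles.
\end{cor}

For exposed networks we can say more, and we can also allow ties in the competing network.

\begin{cor}\label{c:exposed}
Suppose that $N$ is an exposed weighted network, that $N'$ is a binary weighted network, and that $D_L(N)=D_L(N')$ for all $L$. Suppose also that either
\begin{enumerate}
\item[(a)] $N$ and $N'$ are tie-free; or
\item[(b)] $N'$ has at most as many reticulations as $N$, and the lengths of $N$ lie outside a certain finite union of proper linear subspaces, which depends only on the topology of $N$.
\end{enumerate}
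Then $N$ and $N'$ have the same semi-directed network, the same inheritance probabilities and linkages, and the same edge lengths up to unzipping.
\end{cor}

\begin{proof}
Case (a) follows from Theorems~\ref{t:main} and~\ref{t:exposed}. We reduce (b) to (a). Let $N$ have $\omega$ reticulations, and first exclude its ties. By Theorem~\ref{t:hidden}, $N'$ also has $\omega$ reticulations, and $d_\sigma=d'_\sigma$ under some identification of the bundles. There are finitely many possibilities for the topology of $N'$ and for this identification, and we treat each in turn.

Let $Z$ be the linear space of arrays $(d_\sigma(x,y))$ obtained by giving arbitrary real lengths to the edges of $N^-$, and define $Z'$ similarly. Both semi-directed networks have $n=2|X|-3+3\omega$ edges. In each, the $\omega$ unzipping directions are linearly independent, as one sees from the arc leaving a lowest reticulation involved in a dependence. So $\dim Z'\le n-\omega$, while $\dim Z=n-\omega$ by Theorem~\ref{t:exposed}(ii).

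If $Z\ne Z'$, we exclude the proper subspace $Z\cap Z'$ of $Z$, and then this possibility cannot occur. If $Z=Z'$, each tie of $N'$ is a hyperplane $d_\sigma(x,y)=d_\tau(x,y)$ in $Z$. We exclude these hyperplanes, and then $N'$ is tie-free.
\end{proof}

Our first example shows that these conclusions really depend on linkage.

\begin{exa}\label{x:stack}
Take a rooted binary tree with $k\ge3$ leaves, subdivide its pendant arcs by vertices $u_1,\dots,u_k$, and fix its arc lengths. Let $R$ be any of the $(2k-3)!!$ rooted binary trees with leaves $u_1,\dots,u_k$. Add $R$ with its arcs reversed, and attach a new leaf $x$ to its root. This gives a binary network $N_R$, in which $R$ records the order in which $k$ lineages merged to form $x$. These networks are exposed, and their semi-directed networks are pairwise non-isomorphic.

Fix generic numbers $t_1,\dots,t_k>0$ and a positive probability vector $(\alpha_1,\dots,\alpha_k)$. For each $R$ we can choose the weights so that the path from $u_i$ to $x$ has length $t_i$ and is selected with probability $\alpha_i$. Then all the $N_R$ display the same trees, with the same edge lengths and the same probabilities. Independent samples from these trees therefore cannot distinguish them. But the networks are tie-free, so by Corollary~\ref{c:exposed} any two of them give different distributions of alignments, whatever their linkages in $(0,1)$.
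\end{exa}

The second shows that some assumption about ties is needed.

\begin{exa}\label{x:tie}
Let the root have children $z$ and $w$. Add arcs $wu$, $uh$ and $hx$ of length $1$, and arcs $wh$ and $uy$ of length $2$. This is an exposed network on $\{x,y,z\}$ with $d_\sigma(x,z)=d_\sigma(y,z)$ for both switchings. Exchanging the labels $x$ and $y$ changes the semi-directed network, since it reverses the direction of gene flow, but it does not change any $D_L$.
\end{exa}

\section{Discussion}\label{s:disc}

For tie-free networks, Theorem~\ref{t:main} says exactly what the recombination-mutation model can and cannot reveal. The hidden chain is ergodic, so a single infinitely long alignment almost surely determines every $D_L$, and hence determines the network among tie-free networks up to the four moves. The mutation model entered only through Lemma~\ref{l:tree}. The same results therefore hold for any fixed irreducible reversible rate matrix, started in its stationary distribution.

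The main remaining problem concerns ties. Theorem~\ref{t:moves} holds for all positive lengths, but when there are ties, networks with the same distributions need not match, as Example~\ref{x:tie} shows. Which further moves are needed under a molecular clock, or when all arcs have the same length as in \cite{FM}? We also do not know how quickly the equivalence of two given networks can be decided.

Finally, our results concern exact distributions, and the window length in Theorem~\ref{t:main}(ii) is exponential in the number of reticulations. It is natural to ask whether a much shorter window suffices, and how many sites are needed in practice to recover the order of the reticulations in a stack.

\end{document}
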